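# A lethargy theorem for the memory of adaptive averaging algorithms for the SCFPP of demicontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms for the split common fixed point problem that store $m$ points and update them by convex combinations and by steps along the residuals, with step sizes at most one. Weights and step sizes may be chosen in any way, even with full knowledge of the problem. Let $d_m$ be the infimum of the distances from the points so obtained to the solution nearest to the starting point. For continuous demicontractive operators we determine all possible sequences $(d_m)$: they are the nonincreasing null sequences that decrease strictly as long as they are positive. Each of them occurs in $\ell^2$ for a directed operator with Lipschitz constant arbitrarily close to one, whereas demiclosedness forces $d_2=0$. In particular, one Lipschitz problem with one starting point defeats all such algorithms with finite memory, even in the weak topology.

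**Key Words:** split common fixed point problem, demicontractive operator, self-adaptive algorithm, demiclosedness, memory lower bound.

**2020 Mathematics Subject Classification:** Primary 47H09; Secondary 47J26.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a bounded linear operator, and let $S:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(S)$ and $F(T)$. The *split common fixed point problem* **(SCFPP)** asks for a point of
$$\Omega:=\{x\in F(S): Ax\in F(T)\}.$$

Censor and Segal [5] solved it for directed operators in finite dimension by the iteration
$$x_{n+1}=S(x_n-\tau A^*(I-T)Ax_n),$$
and Moudafi [11] applied a relaxed version to demicontractive operators. Wang [14] merged the two residuals into
$$W:=I-S+A^*(I-T)A$$
and iterated $x_{n+1}=x_n-\tau Wx_n$.

Kitkuan, Kumam, Berinde and Padcharoen [8] combined this direction with a self-adaptive step size, a contraction $f$ and a strongly positive operator $D$:
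$$\begin{cases}y_n=x_n-\rho_nWx_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n,\end{cases}\qquad \rho_n=\sigma_n\frac{\|x_n-Sx_n\|^2+\|(I-T)Ax_n\|^2}{\|Wx_n\|^2}.\tag{1.1}$$
Their Theorem 3.4 asserts strong convergence when $S$ and $T$ are demicontractive and Lipschitz with a constant $L>1$. Demiclosedness of $I-S$ and $I-T$ is not assumed, although it is used tacitly in Step 4 of the proof, where weak cluster points are placed in $\Omega$.

Could a better adaptive rule, or a scheme with more stages and anchors, make Lipschitz continuity sufficient? Fixed points can certainly be found without demiclosedness. The method of Bauschke, Chen and Wang [1], a relative of the shrinking projection method [13], converges strongly for continuous quasi-nonexpansive mappings. However, it keeps every half-space that it generates.

The closest counterexamples known to us concern one scheme at a time. Genel and Lindenstrauss [7] showed that the Krasnoselskii iteration of a nonexpansive mapping need not converge strongly. Bauschke and Tung [2] did the same for Cesàro means of firmly nonexpansive iterates. Chidume and Mutangadura [6] showed that the Mann iteration can fail for a Lipschitz pseudocontraction. The memory lower bounds in [4, 10] are of another kind: they trade bits against oracle calls in finite dimension.

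In this paper, we treat all algorithms that store $m$ points and use convex combinations and residual steps with step sizes in $[0,1]$. There is no restriction on how the coefficients are selected or on the number of evaluations. For continuous demicontractive operators, Theorem 3.8 describes exactly how the best possible accuracy can depend on $m$. It is an analogue for memory of Bernstein's lethargy theorem on best polynomial approximation [3]. For every $L>1$ it has the following consequences within this class of algorithms.

- For each $m\ge1$ there are an $L$-Lipschitz problem and a starting point for which suitable coefficients give strong convergence with $m+1$ stored points. With $m$ stored points, the solution is never even a weak cluster point.
- There are one $L$-Lipschitz problem and one starting point for which this failure occurs for all $m$. The memory needed for a given accuracy can grow arbitrarily fast.

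In Section 4 we deduce that [8, Theorem 3.4] is false as stated, and that it cannot be repaired by a choice of $\alpha_n$ and $\sigma_n\in(0,1]$.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $[x,y]$ for a segment and $P_K$ for the metric projection onto a closed convex set $K$. A mapping $S:H\to H$ with $F(S)\ne\emptyset$ is called:

a) *$\beta$-demicontractive*, where $\beta<1$, if
$$\|Sx-p\|^2\le\|x-p\|^2+\beta\|x-Sx\|^2\quad\text{for all }x\in H,\ p\in F(S);$$

b) *quasi-nonexpansive* if this holds with $\beta=0$;

c) *directed* if this holds with $\beta=-1$, that is, $\|x-Sx\|^2\le\langle x-Sx,x-p\rangle$.

The mapping $I-S$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Remark 2.1.** Let $S$ and $T$ be demicontractive with coefficients $\beta$ and $\mu$. Then $\Omega$ is closed and convex. As in [8, (3.1)], for $p\in\Omega$ we have
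$$\langle Wx,x-p\rangle\ge\frac{1-\beta}2\|x-Sx\|^2+\frac{1-\mu}2\|(I-T)Ax\|^2.\tag{2.1}$$

**Definition 2.2.** A mapping $G:H\to H$ is *$\varepsilon$-admissible* if it is $\varepsilon$-Lipschitz and $\|Gx\|^2\le\varepsilon\langle Gx,x\rangle$ for all $x$. In particular, $G0=0$.

**Lemma 2.3.** The following statements hold.

(1) If $G$ is $\varepsilon$-admissible with $\varepsilon\le1$, then
$$\|x-\rho Gx\|^2\le\|x\|^2-\rho\langle Gx,x\rangle\le\|x\|^2\quad(0\le\rho\le1).$$
If also $G$ vanishes only at $0$, then $I-G$ is directed and $(1+\varepsilon)$-Lipschitz.

(2) Rescalings $\omega G(\cdot/\omega)$, $\omega>0$, and Hilbert direct sums of $\varepsilon$-admissible mappings are $\varepsilon$-admissible.

(3) If each $G_k$ is $\varepsilon_k$-admissible on $H$ and $\sum\varepsilon_k<\infty$, then $\sum G_k$ is $(\sum\varepsilon_k)$-admissible.

(4) If $\chi:H\to[0,1]$ is $1$-Lipschitz and $P$ is the projection onto the closed unit ball of a closed subspace, then $\chi P$ is $2$-admissible.

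*Proof.* Statements (1) and (2) follow from the definition, and (3) follows from the Cauchy–Schwarz inequality. For (4), note that $P$ is nonexpansive, $\|Px\|\le1$ and $\|Px\|^2\le\langle Px,x\rangle$. □

**Lemma 2.4.** Let $H$ be separable, $v:H\to H$ locally Lipschitz and $\varepsilon>0$. There is $\varphi:H\to[0,1]$, positive exactly on $O=\{x:\langle v(x),x\rangle>0\}$, such that $\varphi v$ is $\varepsilon$-admissible.

*Proof.* Cover $O$ by open balls $B_k\subset O$, $k\ge1$, on each of which $v$ is Lipschitz and $\|v(x)\|^2\le C_k\langle v(x),x\rangle$ for some constant $C_k$. Put $\varphi_k=\operatorname{dist}(\cdot,H\setminus B_k)$. This function is bounded, and $\varphi_kv$ is Lipschitz on $H$. Choose $t_k>0$ with
$$t_k\varphi_k\le2^{-k}\min\{1,\varepsilon/C_k\},\qquad t_k\operatorname{Lip}(\varphi_kv)\le2^{-k}\varepsilon,$$
and let $\varphi=\sum t_k\varphi_k$. Then $\varphi v$ is $\varepsilon$-Lipschitz, and $\varphi(x)\|v(x)\|^2\le\varepsilon\langle v(x),x\rangle$ on $O$. □

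**Lemma 2.5.** [9] Let $U:H\to H$ be quasi-nonexpansive with $I-U$ demiclosed at $0$. Let $\omega\in(0,\frac12)$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)((1-\omega)x_n+\omega Ux_n)$$
converges strongly to $P_{F(U)}u$.

We also use the standard fact that every open cover of a metric space has a subordinate, locally finite partition of unity consisting of locally Lipschitz functions.

## 3 The Main Results

We work under the following hypotheses.

(H1) $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear.

(H2) $S$ and $T$ are continuous.

(H3) $S$ and $T$ are demicontractive and $\Omega\ne\emptyset$.

**Algorithm 3.1** (averaging with memory $m\ge1$). Fix $u\in H_1$ and put $E_0=\{u\}$. Given $E_n$, take as $E_{n+1}$ any nonempty set of at most $m$ points of
$$\operatorname{conv}\{x-\rho(x-Sx)-\rho'A^*(I-T)Ax:\ x\in\operatorname{conv}E_n,\ \rho,\rho'\in[0,1]\}.$$

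Such a sequence $(E_n)$ is a *run*. It *reaches* all points of the sets $\operatorname{conv}E_n$, and it *converges* to $p$ if $\max_{x\in E_n}\|x-p\|\to0$. An anchor counts as a stored point, so the Mann iteration has memory one and the Halpern iteration has memory two.

Let $R_m$ be the closure of the set of points reached by all runs with memory $m$, and let $R_0=\{u\}$. The *profile* of the problem at $u$ is the sequence
$$d_m:=\operatorname{dist}(P_\Omega u,R_m),\qquad m\ge0.$$
No rule for the coefficients, whether adaptive or random, gives an error smaller than $d_m$ with memory $m$.

The first two lemmas give the restrictions that every profile obeys.

**Lemma 3.2.** Assume (H1) and (H2). If $x,x'\in R_m$, then $[x,x']$ and $[x,x-Wx]$ lie in $R_{m+1}$.

*Proof.* The case $m=0$ is clear. For $m\ge1$ we may assume, by continuity, that $x$ and $x'$ are reached. Any point of the second segment is reached in one more step. For the first, carry out the run leading to $x$ while keeping $u$ in the additional place. Then discard everything except $x$ and $u$, and carry out the run leading to $x'$ while keeping $x$. □

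**Lemma 3.3.** Assume (H1)–(H3). Then $(d_m)$ is nonincreasing, $d_m\to0$, and $d_{m+1}<d_m$ whenever $d_m>0$.

*Proof.* Put $p=P_\Omega u$. We first observe that if $x$ is a point of a set $K$ nearest to $p$, and $K$ contains $[x,x-Wx]$ and $[x,u]$, then $x=p$. Indeed, the first segment gives $\langle Wx,x-p\rangle\le0$. Thus $x\in\Omega$ by (2.1), and so $\langle p-u,p-x\rangle\le0$. The second segment gives $\langle u-x,p-x\rangle\le0$. Adding the last two inequalities, we get $\|p-x\|^2\le0$.

By Lemma 3.2, the sets $R_m$ increase, and the closure $K$ of their union is convex and invariant under $I-W$. The observation, applied to $P_Kp$, shows that $p\in K$. Hence $d_m\to0$.

Suppose that $d_{m+1}=d_m$, and take $x_n\in R_m$ with $\|x_n-p\|\to d_m$. The midpoints of these points lie in $R_{m+1}$, so
$$\|x_n-x_l\|^2\le2\|x_n-p\|^2+2\|x_l-p\|^2-4d_m^2\to0.$$
The limit $x\in R_m$ is a point of $R_{m+1}$ nearest to $p$. Lemma 3.2 and the observation give $x=p$, so $d_m=0$. □

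To show that there are no other restrictions, we construct sets that $m$ stored points cannot leave. For the induction to work, this must remain true when a whole convex set of anchors is available for free.

**Definition 3.4.** An *$m$-trap* consists of a separable Hilbert space $H$, a closed bounded convex set $X\subset H$, a closed set $M\subset X$, points $u\in X$ and $p\in H$, and a locally Lipschitz mapping $\Theta:H\to H$ with $\Theta(X)\subset X$, such that:

(T1) $\langle x-\Theta x,x-p\rangle>0$ for all $x\in M$.

(T2) Put $C=\frac12(u+X)$. Let $E_0=\emptyset,E_1,\dots,E_n$ be subsets of $X$ with at most $m$ elements, and put $K_k=\operatorname{conv}(C\cup E_k)$. If
$$K_{k+1}\subset\operatorname{conv}(K_k\cup\Theta K_k)\quad(0\le k<n),$$
then $K_n\subset M$.

After a translation we may always take $p=0$.

Each inductive step uses the same configuration in $\ell^2$. Put $e=(12^{-k})_{k\ge0}$, $\lambda(y)=\langle e,y\rangle$, $b=(2^{1-k})_{k\ge0}$, and
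$$B=\{y:\|y\|\le3,\ y_{k+1}\ge y_k/2\ge0\text{ for all }k\},\qquad Q=\{y\in B:\|y\|+\lambda(y)\ge1\}.$$
We have $\|e\|\le2$, $b\in B$ and $\lambda(b)\ge2$. Every $\xi\in Q$ satisfies $\|\xi\|\ge\frac13$ and $0<\lambda(\xi)\le6$. For $\xi\in Q$ define the convex set
$$\Pi(\xi)=\Big\{y\in B:\frac{\langle y,\xi\rangle}{\|\xi\|}+\lambda(y)\ge1\Big\}.$$
Since the elements of $B$ have nonnegative coordinates,
$$\{\xi\}\cup\tfrac12(b+B)\subset\Pi(\xi)\subset Q.\tag{3.1}$$

For $c\in Q$, consider the open ball with centre $c$ and radius $10^{-4}\lambda(c)$. Countably many of these balls cover $Q$. Call them $U_i$, $i\ge1$, with centres $c_i$ and radii $r_i$. Let $U_i^+$ be the concentric open ball of radius $2r_i$.

**Lemma 3.5.** There are points $w_i\in B$ such that:

(a) $\langle y-w_i,y+6e\rangle>\lambda(y)$ for all $y\in B\cap U_i$;

(b) if $U_i^+\cap U_j^+\ne\emptyset$ and $\xi\in Q\cap U_j^+$, then $w_i\in\Pi(\xi)$.

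*Proof.* Write $c=c_i$, and let $V$ be the right shift. The definition of $B$ gives $\frac12\|c\|^2\le\langle Vc,c\rangle\le\|c\|^2$. Put
$$w=w_i=\frac{\|c\|}{\langle Vc,c\rangle}Vc.$$
The scalar factor lies in $[\frac13,6]$, and $\lambda(Vc)=\lambda(c)/12$. Hence
$$w\in B,\qquad\|w\|\le2,\qquad\langle w,c\rangle=\|c\|,\qquad\frac{\lambda(c)}{36}\le\lambda(w)\le\frac{\lambda(c)}2.$$

(a) Let $\Phi(y)=\langle y-w,y+6e\rangle-\lambda(y)$. Since $\|c\|^2-\|c\|\ge\|c\|-1\ge-\lambda(c)$, we have
$$\Phi(c)=\|c\|^2-\|c\|+5\lambda(c)-6\lambda(w)\ge\lambda(c).$$
On $B$, the gradient $2y-w+5e$ has norm at most $18$. Thus $\Phi\ge\lambda(c)-18r_i>0$ on $B\cap U_i$.

(b) We have $r_j-r_i\le2\cdot10^{-4}\|c_j-c_i\|\le4\cdot10^{-4}(r_i+r_j)$, so $r_j\le2r_i$. Therefore $\|\xi-c\|\le4r_j+2r_i\le10r_i$, and
$$\Big\|\frac{\xi}{\|\xi\|}-\frac c{\|c\|}\Big\|\le\frac{2\|\xi-c\|}{\|c\|}\le60r_i.$$
It follows that $\langle w,\xi\rangle/\|\xi\|+\lambda(w)\ge1-120r_i+\lambda(c)/36\ge1$. □

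The next lemma is the core of the paper. By (3.1) and Lemma 3.5(b), averages stay in $Q$ as long as the points $w_i$ in use come from neighbouring balls. We guard each $w_i$ by a copy of an $m$-trap. To escape from that copy, all $m+1$ stored points must gather near $U_i$, and whatever was stored about distant balls is then lost. This counting is in the spirit of the pebbling argument of Paterson and Hewitt [12].

**Lemma 3.6.** For every $m\ge0$ there is an $m$-trap.

*Proof.* For $m=0$ take $H=\mathbb R$, $X=[0,2]$, $M=[1,2]$, $u=2$, $p=0$ and $\Theta=0$. Now let $(H,X,M,u,0,\Theta)$ be an $m$-trap, and put $C=\frac12(u+X)$. We build an $(m+1)$-trap in five steps.

**Step 1. Cones over the old trap.** Put $N_i=6/r_i\ge2$. In $H\oplus\mathbb R$ let
$$q_i=N_i(u,1),\qquad X_i=\operatorname{conv}\big(\{q_i\}\cup(X\times\{1\})\big),\qquad\Lambda_i=\sup_{z\in X_i}\|z\|.$$
The set $X_i$ is weakly compact. For $z=(\zeta,s)$ with $s>0$, define
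$$\psi(z)=\zeta/s,\qquad\pi_i(z)=\frac{N_i-s}{N_i-1}.$$
The perspective map $\psi$ sends a convex combination of points to a convex combination of their images.

Each $z\in X_i$ has the form $(1-\pi)q_i+\pi(v,1)$ with $v\in X$ and $\pi=\pi_i(z)\in[0,1]$. Thus $s\ge1$ and
$$\psi(z)=\frac{(1-\pi)N_iu+\pi v}{(1-\pi)N_i+\pi}\in X.$$
If $(1-\pi)N_i\ge1$, then $u$ has weight at least $\frac12$ in this combination. Hence, for $z\in X_i$,
$$\pi_i(z)\le1-1/N_i\ \Longrightarrow\ \psi(z)\in C.\tag{3.2}$$
Moreover, $\|z-q_i\|\le2\Lambda_i\pi_i(z)$, and so
$$\langle z-q_i,z\rangle\ge-2\Lambda_i^2\pi_i(z).\tag{3.3}$$

**Step 2. The new sets.** For $y\in B$ put
$$\kappa_i(y)=\min\Big\{1-\frac{\operatorname{dist}(y,U_i)}6,\ \frac{2\lambda(y)}{\lambda(c_i)}\Big\}.$$
This function is continuous and concave, with values in $[0,1]$. It equals $1$ on $B\cap U_i$ and is at most $1-1/N_i$ on $B\setminus U_i^+$.

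Choose $\eta_i>0$ such that
$$\sum_i\frac{4\eta_i\Lambda_i^2}{\lambda(c_i)}\le1.\tag{3.4}$$
Let $H'$ be the separable Hilbert space of all $x=(y,(z_i))$ with $y\in\ell^2$, $z_i=(\zeta_i,s_i)\in H\oplus\mathbb R$, and
$$\|x\|^2:=\|y\|^2+\sum_i\eta_i\|z_i\|^2<\infty.$$
Write $y(x)=y$ and $\psi_i(x)=\psi(z_i)$. Define
$$X'=\{x:\ y\in B,\ z_i\in X_i\text{ and }\pi_i(z_i)\le\kappa_i(y)\text{ for all }i\},$$
$$M'=\{x\in X':y\in Q\},\qquad u'=(b,(q_i)),\qquad p'=(-6e,(0)).$$
The set $X'$ is closed and convex, and it is bounded by (3.4). The set $M'$ is closed.

Put $C'=\frac12(u'+X')$. On $C'$ we have $\pi_i(z_i)\le\frac12$. Hence (3.2) shows that, for $x\in X'$,
$$x\in C'\ \text{ or }\ y(x)\notin U_i^+\quad\Longrightarrow\quad\psi_i(x)\in C.\tag{3.5}$$

**Step 3. The new mapping.** We use two kinds of moves. The first leads to the point $g_i=(w_i,(q_j)_j)\in X'$. If $x\in X'$ and $y\in U_i$, then Lemma 3.5(a), (3.3) and (3.4) give
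$$\langle x-g_i,x-p'\rangle>\lambda(y)-\sum_j2\eta_j\Lambda_j^2\,\frac{2\lambda(y)}{\lambda(c_j)}\ge0.\tag{3.6}$$

The second move $\Theta_i$ is defined when $s_i>0$. It replaces $z_i$ by $(\Theta\psi_i(x),1)$ and changes nothing else. If $x\in X'$ and $y\in U_i$, then $\Theta_ix\in X'$ because $\kappa_i(y)=1$. With $v=\psi_i(x)$ we then have $z_i=s_i(v,1)$, $s_i\ge1$, and
$$\langle x-\Theta_ix,x-p'\rangle=\eta_is_i\big[(s_i-1)(1+\|v\|^2)+\langle v-\Theta v,v\rangle\big].\tag{3.7}$$

By (T1) for the old trap, $H'$ is covered by the open sets $O_0=H'\setminus M'$ and
$$O_i=\{x:y\in U_i,\ s_i>0,\ \psi_i(x)\notin M\},$$
$$O_i'=\{x:y\in U_i,\ s_i>0,\ \langle\psi_i(x)-\Theta\psi_i(x),\psi_i(x)\rangle>0\}.$$
Take a subordinate, locally finite, locally Lipschitz partition of unity $\varphi_0,\varphi_i,\varphi_i'$, and set
$$\Theta'x=\varphi_0(x)x+\sum_i\varphi_i(x)g_i+\sum_i\varphi_i'(x)\Theta_ix.$$
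Then $\Theta'$ is locally Lipschitz and maps $X'$ into itself. Since $\varphi_0=0$ on $M'$, property (T1) follows from (3.6) and (3.7).

**Step 4. Escaping from a copy requires all stored points.** Let $E_k$ and $K_k$, $0\le k\le n$, be as in (T2) for the new data, with $|E_k|\le m+1$. Put
$$E_k^i=\{x\in E_k:y(x)\in U_i^+\},\qquad K_k^i=\operatorname{conv}(C\cup\psi_i(E_k^i)).$$
By (3.5), $\psi_i(K_k)\subset K_k^i$. The definition of $\Theta'$ gives
$$\psi_i(\Theta'x)\in\operatorname{conv}\{\psi_i(x),u,\Theta\psi_i(x)\}\quad(x\in X').$$
Since $u\in C$, it follows that
$$K_{k+1}^i\subset\operatorname{conv}(K_k^i\cup\Theta K_k^i).\tag{3.8}$$

Call $i$ *open at time $k$* if $K_k^i\not\subset M$. Call $t$ a *meeting time at $i$* if $|E_t^i|=m+1$. In that case $y(E_t)\subset U_i^+$. We claim:

$(*)$ If $i$ is open at time $k$, there is a meeting time $t\le k$ at $i$ such that $E_l^i\ne\emptyset$ for all $l\in[t,k]$.

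Indeed, let $k_0\le k$ be the last time with $E_{k_0}^i=\emptyset$. It exists because $E_0=\emptyset$. If $|E_l^i|\le m$ for all $l\in[k_0,k]$, then (3.8) and (T2) for the old trap give $K_k^i\subset M$, a contradiction. So some $t\in(k_0,k]$ is a meeting time at $i$, which proves $(*)$.

**Step 5. Proof of (T2).** Put $Y_k=y(K_k)$. We show by induction that $Y_k\subset Q$, which means $K_k\subset M'$. First, $Y_0\subset\frac12(b+B)\subset Q$.

Only the moves to the points $g_i$ change $y$. If $\varphi_i(x)>0$ for some $x\in K_k$, then $i$ is open at time $k$. Therefore
$$Y_{k+1}\subset\operatorname{conv}\big(Y_k\cup\{w_i:i\text{ is open at time }k\}\big).\tag{3.9}$$

Assume $Y_0,\dots,Y_k\subset Q$. If no meeting has occurred up to time $k$, then $(*)$ and (3.9) give $Y_{k+1}\subset Y_0$.

Otherwise, let $t\le k$ be the latest meeting time at any index, say at $j$. Suppose that $i$ is open at a time $l\in[t,k]$. The meeting time supplied by $(*)$ is at most $t$, so $E_t^i\ne\emptyset$. As $y(E_t)\subset U_j^+$, we obtain $U_i^+\cap U_j^+\ne\emptyset$. Applying (3.9) from time $t$ on yields
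$$Y_{k+1}\subset\operatorname{conv}\big(Y_0\cup y(E_t)\cup\{w_i:U_i^+\cap U_j^+\ne\emptyset\}\big).$$
Thus each point of $Y_{k+1}$ is a convex combination of a point of $Y_0$, a point $\xi\in\operatorname{conv}y(E_t)$, and some of these $w_i$. Here $\xi\in U_j^+$ by convexity, and $\xi\in Y_t\subset Q$. By (3.1) and Lemma 3.5(b), all these points lie in the convex set $\Pi(\xi)\subset Q$. Hence $Y_{k+1}\subset Q$. □

From now on, the *problem of* a mapping $G:H\to H$ is the SCFPP with $H_1=H_2=H$, $A=T=I$ and $S=I-G$. Then $W=G$, and the steps in Algorithm 3.1 are $x-\rho Gx$.

Runs transfer between such problems in two ways. First, replacing $G$ by $\omega G(\cdot/\omega)$ and $u$ by $\omega u$ multiplies all runs by $\omega$. Second, suppose that the first component of $G(x,x')$ is $G_0x$. Then every run for $G$ projects to a run for $G_0$, and every run for $G_0$ lifts to a run for $G$ by using the same coefficients. Neither operation increases the memory.

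**Lemma 3.7.** Let $m\ge0$ and $\varepsilon\in(0,1]$. On some separable Hilbert space there are an $\varepsilon$-admissible mapping $G$, vanishing only at $0$, and a starting point such that:

(a) $d_m\ge1$;

(b) some run with memory $m+1$ reaches a point $z$ with $(I-G)^nz\to0$;

(c) $(I-G)^nz\to0$ whenever $\|z\|<1$.

*Proof.* For $m=0$ take $G=\varepsilon I$ on $\mathbb R$ and start at $1$.

Let $m\ge1$, and take an $m$-trap with $p=0$. Lemma 2.4 gives an $(\varepsilon/3)$-admissible mapping $G_0=\varphi(I-\Theta)$ with $\langle G_0x,x\rangle>0$ on $M$. Let $R$ be the set $R_m$ for $G_0$ and $u$. Since $u\in C$ and $x-\rho G_0x\in[x,\Theta x]$, property (T2) gives $R\subset M$.

Some run for $G_0$ with memory $m+1$ reaches a point outside $R$. Otherwise, by Lemma 3.2, $R$ would be convex and invariant under $I-G_0$. Its point $x$ of least norm would then satisfy $\langle G_0x,x\rangle\le0$, contrary to $x\in M$.

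For $z=(x,h)\in H\oplus\mathbb R$ define
$$Gz=(G_0x,0)+\frac\varepsilon3\chi(z)Pz,\qquad\chi(z)=\min\{1,\operatorname{dist}(z,R\times\{1\})\},$$
where $P$ is the projection onto the closed unit ball. By Lemma 2.3, $G$ is $\varepsilon$-admissible. For $z\ne0$ we have $\langle Gz,z\rangle>0$, because either $\chi(z)>0$ or $x\in M$. We start at $(u,1)$.

On $R\times\{1\}$ we have $Gz=(G_0x,0)$. By induction on the number of steps, every run with memory $m$ is therefore a run for $G_0$ inside the hyperplane $h=1$. This proves (a).

Suppose that $z=(x,h)$ with $|h|<1$, and put $z_n=(I-G)^nz$. Neither the norm nor the absolute value of the last coordinate increases along this sequence. Hence $\chi(z_n)\ge1-|h|$, and Lemma 2.3(1) gives
$$\|z_{n+1}\|^2\le\Big(1-\frac{\varepsilon(1-|h|)}{3\max\{1,\|z\|\}}\Big)\|z_n\|^2.$$
So $z_n\to0$, which proves (c).

Finally, take a run for $G_0$ with memory $m+1$ that leaves $R$, and stop it at the first time it reaches a point $x\notin R$. All evaluations so far were made in $R$, so the same run for $G$ reaches $(x,1)$. One application of $I-G$ moves the last coordinate into $(0,1)$. The preceding estimate now proves (b). □

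**Theorem 3.8.** Let $L>1$, and let $(a_m)_{m\ge0}$ be nonnegative numbers with $a_0>0$. The following are equivalent.

(i) $(a_m)$ is the profile, at some starting point, of a problem satisfying (H1)–(H3).

(ii) $(a_m)$ is nonincreasing, $a_m\to0$, and $a_{m+1}<a_m$ whenever $a_m>0$.

(iii) $(a_m)$ is the profile, at some starting point, of a problem with $H_1=H_2=\ell^2$ and $A=T=I$, in which $S$ is directed and $L$-Lipschitz and $F(S)=\{0\}$.

Moreover, the problem in (iii) can be chosen so that the following holds for every $m\ge1$. If $a_m>0$, then $R_m$ lies in a closed hyperplane that misses $0$. If $a_m=0$, then some run with memory $m$ converges to $0$.

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Lemma 3.3. Assume (ii). Put $\varepsilon=\min\{1,L-1\}$ and $J=\{m:a_m>0\}$. We proceed in three steps.

**Step 1. A problem with a very small profile.** We find an $(\varepsilon/3)$-admissible mapping $G_0$ on a separable space $H$, vanishing only at $0$, and a point $u_0$ whose profile $(\delta_m)$ satisfies
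$$0<\delta_m^2<a_m^2-a_{m+1}^2\quad(m\in J),\qquad\delta_m=0\quad(m\notin J).\tag{3.10}$$
If $J$ is finite, apply Lemma 3.7 with $m=\max J$ and rescale.

Let $J$ be infinite, and put $\tau_m=\min_{k\le m}(a_k^2-a_{k+1}^2)>0$. For each $k\ge1$, let $G_k$ and $u_k$ be given by Lemma 3.7 with parameters $k$ and $\varepsilon/3$.

Consider $G_1\oplus\dots\oplus G_k$, started at $(u_1,\dots,u_k)$. By Lemma 3.3 and lifting, a run with finite memory reaches a point whose first component has norm less than $1$. Keep only this point, treat the second component in the same way, and continue. By Lemma 2.3(1), components already treated keep norm less than $1$. After $k$ such stages, Lemma 3.7(c) applies to all components. Hence a run with some finite memory $n_k$ converges to $0$. We may assume $0=n_0<n_1<n_2<\cdots$.

Choose $\omega_j>0$ so small that $\sum_{j\ge k}\omega_j^2\|u_j\|^2<\tau_{n_k}$ for every $k\ge1$. Set
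$$G_0=\bigoplus_{j\ge1}\omega_jG_j(\cdot/\omega_j),\qquad u_0=(\omega_ju_j)_{j\ge1}.$$
Projection to the $m$-th component and Lemma 3.7(a) give $\delta_0\ge\delta_m\ge\omega_m>0$ for $m\ge1$.

If $n_{k-1}\le m<n_k$, then memory $m$ suffices to send the first $k-1$ components to $0$, while the other components never exceed their initial norms. Therefore
$$\delta_m^2\le\sum_{j\ge k}\omega_j^2\|u_j\|^2<\tau_{n_k}\le\tau_m.$$
This proves (3.10).

**Step 2. Additional coordinates.** By (3.10), we can define $\theta_k>0$ for $k\in J$ by
$$\theta_k^2=(a_k^2-a_{k+1}^2)-(\delta_k^2-\delta_{k+1}^2).$$
Both $(a_m)$ and $(\delta_m)$ tend to zero, so
$$\delta_m^2+\sum_{k\in J,\,k\ge m}\theta_k^2=a_m^2\qquad(m\ge0).\tag{3.11}$$

Write the points of $H\oplus\ell^2(J)$ as $(x,t)$. Let $P_k$ be the projection onto the segment $[-1,1]$ of the $t_k$-axis, and define
$$G(x,t)=(G_0x,0)+\frac\varepsilon6\sum_{k\in J}2^{-k}\chi_k(x)P_k(x,t),\qquad\chi_k(x)=\min\{1,(\delta_k-\|x\|)^+\}.$$
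By Lemma 2.3, $G$ is $\varepsilon$-admissible. If $G(x,t)=0$, then $x=0$. All the numbers $\chi_k(0)$ are positive, so also $t=0$. Thus $S=I-G$ is directed and $L$-Lipschitz, and $F(S)=\{0\}$. We start at $u=(u_0,(\theta_k))$.

**Step 3. The profile equals $(a_m)$.** By (3.11), $d_0=\|u\|=a_0$. Let $m\ge1$.

A run with memory $m$ projects to a run for $G_0$, so every point that it reaches has $\|x\|\ge\delta_m$. At such points $\chi_k(x)=0$ for $k\ge m$. Hence $t_k=\theta_k$ throughout the run, for all $k\in J$ with $k\ge m$. By (3.11), $d_m\ge a_m$. If $a_m>0$, this also places $R_m$ in the hyperplane $t_m=\theta_m$.

For the reverse inequality, suppose first that $m-1\in J$. By Lemma 3.3, $\delta_m<\delta_{m-1}$. Fix $r\in(\delta_m,\delta_{m-1})$. Lift a run with memory $m$ that reaches a point with $\|x\|<r$, and then iterate $S$ from that point. The inequality $\|x\|<r$ persists. For each $k<m$, the factor $\chi_k(x)$ therefore stays above a positive constant, and $t_k\to0$. It follows that
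$$d_m^2\le r^2+\sum_{k\in J,\,k\ge m}\theta_k^2.$$
Letting $r\downarrow\delta_m$ gives $d_m\le a_m$. If $m-1\notin J$, then $d_m=0$ by monotonicity.

If $a_m=0$, then $J$ is finite and $m>\max J$. Lift the rescaled run of Lemma 3.7(b) and continue by iterating $S$. Then $x\to0$, and consequently each of the finitely many $t_k$ tends to $0$. This run converges to $0$.

Finally, add a summand $\ell^2$ on which $G=\varepsilon I$ and the starting point is $0$. This changes none of the conclusions and makes the space isometric to $\ell^2$. □

Choosing a profile with finite support, and then a positive profile, gives the following.

**Corollary 3.9.** Let $L>1$. Among the problems described in Theorem 3.8(iii):

(1) For every $m\ge1$ there are a problem and a starting point such that some run with memory $m+1$ converges strongly to the solution, while the solution is outside the weak closure of $R_m$.

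(2) For every positive null sequence $(b_m)$ there are a problem and a starting point such that, for all $m$, we have $d_m\ge b_m$ and the solution is outside the weak closure of $R_m$.

*Proof.* For (1), take $a_k=(m+1-k)^+$. For (2), take $a_m=2^{-m}+\sup_{k\ge m}b_k$. Closed hyperplanes are weakly closed. □

**Remark 3.10.** The condition $L>1$ is sharp. Assume (H1)–(H3), and let $I-S$ and $I-T$ be demiclosed at $0$. This holds when $S$ and $T$ are nonexpansive, and also when the spaces are finite-dimensional. For small $\tau>0$, inequality (2.1) shows that $U=I-\tau W$ is quasi-nonexpansive, $F(U)=\Omega$, and $I-U$ is demiclosed at $0$. Lemma 2.5 then gives $d_2=0$.

The bound $1$ on the step sizes is only a normalization. To allow step sizes up to a fixed $\bar\rho>1$, replace $G$ by $G/\bar\rho$ in the final construction.

## 4 Examples

### 4.1 The self-adaptive viscosity algorithm

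**Example 4.1.** Fix $L>1$ and $x_0,v\in\ell^2$. In (1.1) take
$$D=rI,\qquad f(x)=kx+v,\qquad 0\le k<1,\quad 0<\gamma<1,\quad\gamma k<r.$$
The choice $D=\frac12I$, $f(x)=x/8$ made in the experiments of [8] has this form. With $u_1=\gamma v/(r-\gamma k)$, the update reads
$$x_{n+1}=\alpha_n(r-\gamma k)u_1+\alpha_n\gamma kx_n+(1-\alpha_nr)y_n.$$
For $0\le\alpha_n\le1/r$ this is a convex combination, so it does not depend on the choice of origin.

Let $G$, $u$ and $\varepsilon$ come from the proof of Theorem 3.8, with $a_2>0$. Choose a new origin and an orthogonal decomposition $\mathbb R\oplus\ell^2$ of the space in which both $x_0$ and $u_1$ have second component $u$. Put
$$A=T=I,\qquad S=I-(\varepsilon I\oplus G).$$
Hypotheses (A1)–(A6) of [8] hold with $\beta=\mu=0$, and the new origin is the only solution.

Here $\rho_n=\sigma_n$. If $\sigma_n\in(0,1]$, the second components of the iterates, together with $u$, form a run for $G$ with memory two. Hence, **for every choice of $\sigma_n\in(0,1]$ and $\alpha_n\in[0,1/r]$, the iterates stay in a fixed closed hyperplane that misses the solution.**

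For instance, $\sigma_n=(n+2)^{-2/3}$ and $\alpha_n=1/(r(n+2))$ satisfy both conditions of [8, Theorem 3.4]. They also satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\rho_n\to0$. That theorem therefore needs an additional hypothesis on the operators. The obstruction does not arise in the finite-dimensional experiments of [8].

### 4.2 Multistep and restarted schemes

**Example 4.2.** Apply Theorem 3.8 with $a_m=1/\log(m+3)$, and let $S$ and $u$ be the resulting operator and starting point. Every scheme initialized at $u$ with
$$x_{n+1}\in\operatorname{conv}\{u,x_n,\dots,x_{n-j},Sx_n,\dots,Sx_{n-j}\}$$
has memory at most $j+2$. The Ishikawa iteration, Cesàro means and Halpern iterations with restarts or a moving anchor also have finite memory. Started at $u$, all of them fail on this one problem, for all weights.

More precisely, reaching a point within distance $\eta$ of the solution requires at least $\exp(1/\eta)-3$ stored points, however many iterations are used. The residual does not reveal the failure, since Lemma 2.3(1) gives $\sum_n\|S^nu-S^{n+1}u\|^2<\infty$.

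## 5 Conclusions

For averaging algorithms with bounded step sizes and continuous demicontractive operators, we have determined every possible dependence of the best attainable accuracy on the number of stored points. Each additional point strictly reduces a positive optimal error, and this error tends to zero. Nothing more is true in general, even for directed operators with Lipschitz constant arbitrarily close to one. Under demiclosedness, two stored points suffice.

The lower bounds hold for all rules that select the coefficients, while the runs showing that the bounds are exact use coefficients that depend on the problem. The results do not cover negative weights such as inertial terms, projections onto auxiliary sets, unbounded step sizes, or general $f$ and $D$ in (1.1). We also do not know whether one operator can defeat all finite-memory averaging algorithms from every starting point other than its fixed point.

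## References

[1] Bauschke, H. H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639.

[2] Bauschke, H. H., Tung, T. T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491.

[3] Bernstein, S. N.: Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues. C. R. Acad. Sci. Paris 206 (1938), 1520–1523.

[4] Blanchard, M.: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

[5] Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. 16 (2009), 587–600.

[6] Chidume, C. E., Mutangadura, S. A.: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Amer. Math. Soc. 129 (2001), 2359–2363.

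[7] Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. 22 (1975), 81–86.

[8] Kitkuan, D., Kumam, P., Berinde, V., Padcharoen, A.: Adaptive algorithm for solving the SCFPP of demicontractive operators without a priori knowledge of operator norms. An. Şt. Univ. Ovidius Constanţa 27(3) (2019), 153–175.

[9] Maingé, P.-E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. 59 (2010), 74–79.

[10] Marsden, A., Sharan, V., Sidford, A., Valiant, G.: Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[11] Moudafi, A.: The split common fixed-point problem for demicontractive mappings. Inverse Problems 26 (2010), 055007.

[12] Paterson, M. S., Hewitt, C. E.: Comparative schematology. In: Record of the Project MAC Conference on Concurrent Systems and Parallel Computation, ACM (1970), 119–127.

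[13] Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 341 (2008), 276–286.

[14] Wang, F.: A new iterative method for the split common fixed point problem in Hilbert spaces. Optimization 66 (2017), 407–415.
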